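# Error bounds and Lipschitz stability in Generalized Nash Equilibrium Problems with nonsmooth costs, without strict complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Maréchal and Correa proved an error bound for the KKT system of a generalized Nash equilibrium problem with nonsmooth payoffs. They assumed a coderivative condition and a positive multiplier for each active constraint. We remove the second assumption and characterize the KKT error bounds that are uniform under tilt and right-hand side perturbations. Our main result is a weaker condition, imposed at all multipliers. Under a Slater or constant rank qualification, it gives a uniform error bound and the Aubin property for the equilibria themselves, even when the KKT error bound fails. For affine constraints, and payoffs that are quadratic up to convex costs of linear forms, the condition becomes a finite test. This test is necessary and sufficient for the equilibrium set to be Lipschitz for all such costs, and we compute the best cost-independent constant. For Cournot oligopolies with affine demand and one shared resource, we obtain a sharp stability threshold.

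**KEYWORDS**
Generalized Nash equilibrium problem; error bounds; Aubin property; calmness; coderivative; Cournot oligopoly

**AMS SUBJECT CLASSIFICATIONS**
91A10; 49J53; 49K40; 90C31

## 1. Introduction

The subject of this paper is the stability of the generalized Nash equilibrium problem (GNEP) when the payoffs are nonsmooth and the players share constraints. For smooth data, error bounds for the KKT system were obtained in [2–5]. Maréchal and Correa [1, Theorem 4.4] treated nonsmooth payoffs and deduced the calmness of the equilibria. Their result needs a form of strict complementarity, and it does not apply to a duopoly in which both firms sit at a kink of their costs.

Maréchal later studied Cournot games with nonsmooth costs by means of modified coderivatives [6,7]. Finer general criteria for subregularity are due to Gfrerer [8], and sufficient conditions for the Aubin property of quasi-variational inequalities are given in [9,10]. For smooth games, the Aubin property of the KKT solution map is characterized in [11,12], where shared constraints are treated through a common multiplier. Lipschitz continuity of locally unique solutions over perturbed polyhedra is studied in [13,14]. Proximity bounds that do not depend on a separable convex objective are known in optimization [15].

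In this paper, we first extend [1, Theorem 4.4] to a necessary and sufficient condition for a uniform KKT error bound, without strict complementarity. We then estimate the distance to the equilibria directly, without passing through a KKT error bound. The idea is that a solution of the adjoint system can be discarded if some player can trade multipliers against each other in a suitable direction. We call such a trade an *exchange*. This gives our main result, Theorem 5.3. With affine constraints and quadratic interaction, Theorem 6.1 proves a dichotomy. Either the equilibrium set is globally Lipschitz with one constant for all convex costs, or, for some piecewise linear costs, an equilibrium disappears under arbitrarily small perturbations.

Several ingredients come from earlier work. Testing a Fréchet normal against every multiplier is a known device [16,17]. The absence of exchanges is related to Kyparisis' condition for uniqueness of multipliers [18]. The passage from lower semicontinuity to Lipschitz continuity for polyhedral maps follows Robinson [19].

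Sections 2 and 3 present the game and the tools. Section 4 deals with the KKT system and Section 5 with the equilibria. Section 6 contains the converse results, and Section 7 treats Cournot oligopolies.

### 1.1. Some notations

Norms are Euclidean, $B(x,\varepsilon)$ is an open ball, and $t_+=\max\{t,0\}$. We write $\operatorname{Gr}$ for a graph and $Jg$ for a Jacobian matrix. The symbols $\nabla_\nu$ and $\partial_\nu$ denote the gradient and the convex subdifferential with respect to the variable of player $\nu$. Piecewise linear functions have finitely many pieces.

## 2. The Generalized Nash Equilibrium Problem and its perturbations

There are $p$ players, and $x=(x^1,\dots,x^p)\in\mathbb R^n$. Player $\nu$ has a finite set $C_\nu$ of constraints and a finite set $T_\nu$ of cost terms. The sets $C_\nu$ may overlap, which is how constraints are shared. The sets $T_\nu$ are disjoint from each other and from $C:=\bigcup_\nu C_\nu$. Put $T:=\bigcup_\nu T_\nu$, $K:=C\cup T$ and $K_\nu:=C_\nu\cup T_\nu$.

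Given a parameter $q=(v,b)\in\mathbb R^n\times\mathbb R^K$, player $\nu$ solves

$$\min_{x^\nu}\ \theta^\nu(x)-\langle v^\nu,x^\nu\rangle+\sum_{k\in T_\nu}f_k(g_k(x)-b_k)\quad\text{subject to}\quad g_k(x)\le b_k\ \ (k\in C_\nu).$$

The reference game corresponds to $q=0$. Throughout, we assume the following.

1. Each $\theta^\nu$ is locally Lipschitz on $\mathbb R^n$ and convex in $x^\nu$.
2. Each $g_k$ is $C^2$. It is convex in $x^\nu$ if $k\in C_\nu$, and affine in $x^\nu$ if $k\in T_\nu$.
3. Each cost $f_k:\mathbb R\to\mathbb R$ is convex.

The games of [1] are those with $T=\emptyset$. The cost terms could be merged into $\theta^\nu$, but keeping them apart gives sharper results. They cover separable costs with any set of kinks, including kinks that move with the rivals' strategies.

For $\lambda=(\lambda^\nu_k)_{\nu,\,k\in K_\nu}\in\mathbb R^m$, define

$$F(x):=\prod_\nu\partial_\nu\theta^\nu(x),\qquad G(x,\lambda):=\Big(\sum_{k\in K_\nu}\lambda_k^\nu\nabla_\nu g_k(x)\Big)_\nu .$$

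The map $F$ is locally bounded and has a closed graph (see the proof of [1, Lemma 3.3]). The KKT system is

$$v\in F(x)+G(x,\lambda),\qquad \min\{\lambda_k^\nu,\,b_k-g_k(x)\}=0\ \ (k\in C_\nu),\qquad \lambda^\nu_k\in\partial f_k(g_k(x)-b_k)\ \ (k\in T_\nu).\tag{1}$$

Let $\Omega(q)$ be its set of solutions $z=(x,\lambda)$. Put $\Lambda(x,q):=\{\lambda:(x,\lambda)\in\Omega(q)\}$ and $S(q):=\{x:\Lambda(x,q)\ne\emptyset\}$. Every point of $S(q)$ is an equilibrium. The converse holds where each player satisfies the Mangasarian–Fromovitz or the constant rank qualification [20], and in particular for affine constraints.

The residual $\rho_q\ge0$ of (1) is defined by

$$\rho_q(z)^2:=\operatorname{dist}\big(v,F(x)+G(x,\lambda)\big)^2+\sum_{\nu,\,k\in C_\nu}\min\{\lambda^\nu_k,b_k-g_k(x)\}^2+\sum_{\nu,\,k\in T_\nu}\operatorname{dist}\big((g_k(x)-b_k,\lambda_k^\nu),\operatorname{Gr}(\partial f_k)\big)^2 .$$

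It is Lipschitz in $q$, with a constant depending only on $m$. When $T=\emptyset$, $\rho_0(z)$ is the residual $\operatorname{dist}(0,\Phi(z))$ of [1].

Given $\bar z=(\bar x,\bar\lambda)\in\Omega(0)$, we study the existence of $L,\varepsilon>0$ for which one of the following uniform error bounds holds:

$$\operatorname{dist}(z,\Omega(q))\le L\rho_q(z)\qquad\forall z\in B(\bar z,\varepsilon),\ q\in B(0,\varepsilon),\tag{2}$$

$$\operatorname{dist}(x,S(q))\le L\rho_q(x,\lambda)\qquad\forall x\in B(\bar x,\varepsilon),\ \lambda\in\mathbb R^m,\ q\in B(0,\varepsilon).\tag{3}$$

The metric subregularity proved in [1] is (2) for the single value $q=0$.

The following lemma turns a residual into a perturbation that preserves the sharing of the constraints.

**Lemma 2.1:** *For all $x,\lambda,q$, there exist $\hat\lambda,\hat q$ with $(x,\hat\lambda)\in\Omega(\hat q)$ and*
$$\|\hat\lambda-\lambda\|+\|\hat q-q\|\le c\,\rho_q(x,\lambda),$$
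*where $c$ depends only on $m$ and on a bound for the gradients $\nabla g_k(x)$.*

**Proof:** Put $\rho:=\rho_q(x,\lambda)$, and let $k\in C$.

If $|b_k-g_k(x)|\le\rho$, set $\hat b_k:=g_k(x)$ and $\hat\lambda_k^\nu:=(\lambda_k^\nu)_+$. A negative $\lambda_k^\nu$ satisfies $|\lambda^\nu_k|\le|\min\{\lambda_k^\nu,b_k-g_k(x)\}|\le\rho$.

If $|b_k-g_k(x)|>\rho$, each of these minima equals $\lambda_k^\nu$. Hence $|\lambda_k^\nu|\le\rho<b_k-g_k(x)$, and we set $\hat b_k:=b_k$ and $\hat\lambda_k^\nu:=0$.

For $k\in T_\nu$, choose $\hat b_k,\hat\lambda^\nu_k$ so that $(g_k(x)-\hat b_k,\hat\lambda_k^\nu)$ is a point of $\operatorname{Gr}(\partial f_k)$ nearest to $(g_k(x)-b_k,\lambda_k^\nu)$. Finally, let $\hat v$ be the point of $F(x)+G(x,\hat\lambda)$ nearest to $v$. Then $\|\hat v-v\|\le\rho+\|G(x,\hat\lambda-\lambda)\|$. □

## 3. Coderivative and Aubin property

We denote by $\hat N$ and $N_L$ the Fréchet and limiting normal cones [21, Chapter 6]. The coderivative of a set-valued map $\Sigma$ is

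$$D^*\Sigma(x|y)(\xi):=\{x^*:(x^*,-\xi)\in N_L((x,y),\operatorname{Gr}(\Sigma))\},$$

and $\hat D^*\Sigma$ is defined in the same way from $\hat N$. Both cones commute with Cartesian products. Under a $C^1$ diffeomorphism, they are transformed by the transposed Jacobian [21, 6.7 and 6.41].

**Definition 1:** A map $\Sigma$ has the *Aubin property* at $(\bar q,\bar x)\in\operatorname{Gr}(\Sigma)$ if there is $\kappa$ such that

$$\operatorname{dist}(x,\Sigma(q'))\le\kappa\|q-q'\|\tag{4}$$

for all $q,q'$ near $\bar q$ and all $x\in\Sigma(q)$ near $\bar x$. It is *calm* if this holds for $q'=\bar q$. For calmness, the parameter may range over a metric space.

**Theorem 3.1:** (Mordukhovich criterion [21, Theorem 9.40]) *Let $\operatorname{Gr}(\Sigma)$ be locally closed at $(\bar q,\bar x)$. Then $\Sigma$ has the Aubin property there if and only if $(q^*,0)\in N_L((\bar q,\bar x),\operatorname{Gr}(\Sigma))$ implies $q^*=0$.*

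We also need a global version, which is known (see [22]). We include the short proof.

**Lemma 3.2:** *Let $\operatorname{Gr}(\Sigma)$ be closed. Suppose that $\|q^*\|\le\kappa\|x^*\|$ for every Fréchet normal $(q^*,x^*)$ at every point of $\operatorname{Gr}(\Sigma)$. Then (4) holds for all $(q,x)\in\operatorname{Gr}(\Sigma)$ and all $q'$.*

**Proof:** Let $\kappa'>\kappa$ and $\varepsilon>0$. Minimize the coercive function $\kappa'\|\tilde q-q'\|+(\|\tilde x-x\|^2+\varepsilon^2)^{1/2}$ over $(\tilde q,\tilde x)\in\operatorname{Gr}(\Sigma)$. If $\tilde q\ne q'$ at a minimizer, the negative gradient is a Fréchet normal with $\|q^*\|=\kappa'$ and $\|x^*\|<1$, which is impossible. Hence $\tilde x\in\Sigma(q')$. Comparison with the value at $(q,x)$ gives $\|\tilde x-x\|\le\kappa'\|q-q'\|+\varepsilon$. Let $\kappa'\downarrow\kappa$ and $\varepsilon\downarrow0$. □

**Lemma 3.3:** *The bound (2) is equivalent to the Aubin property of $\Omega$ at $(0,\bar z)$. The bound (3) is equivalent to the Aubin property of $S$ at $(0,\bar x)$.*

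**Proof:** Each bound implies the corresponding Aubin property, because $\rho_q$ is Lipschitz in $q$ and vanishes on $\Omega(q)$.

Conversely, let $S$ have the Aubin property, and let $(q,x)$ be near $(0,\bar x)$. If $\rho_q(x,\lambda)$ is below a small fixed threshold, Lemma 2.1 gives $\operatorname{dist}(x,S(q))\le\kappa\|\hat q-q\|\le\kappa c\rho_q(x,\lambda)$. Otherwise, (3) follows from $\operatorname{dist}(x,S(q))\le\|x-\bar x\|+\kappa\|q\|$ by enlarging $L$. The proof for $\Omega$ is the same, with the additional term $\|\hat\lambda-\lambda\|$. □

## 4. Error bounds for the KKT system without strict complementarity

We first compute the normals to $\operatorname{Gr}(\Omega)$. Given $x$ and $\xi\in\mathbb R^n$, put

$$s_k^\nu=s_k^\nu(\xi):=\langle\nabla_\nu g_k(x),\xi^\nu\rangle .$$

Let $s_k$ and $\lambda_k$ be the vectors formed by the numbers $s_k^\nu$ and $\lambda_k^\nu$ over the players with $k\in K_\nu$. Define

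$$\Gamma_k:=\{(r,0):r\le0\}\cup\{(0,\lambda_k):\lambda_k\ge0\}\quad(k\in C),\qquad\Gamma_k:=\operatorname{Gr}(\partial f_k)\quad(k\in T).$$

For $k\in C$, the vector $(\eta_k,-s_k)$ is a Fréchet normal to $\Gamma_k$ at $(r,\lambda_k)$ exactly when

$$\begin{cases}\eta_k=0&\text{if } r<0,\\ s_k\ge0\ \text{ and }\ \langle\lambda_k,s_k\rangle=0&\text{if } r=0,\ \lambda_k\ne0,\\ s_k\ge0\ \text{ and }\ \eta_k\ge0&\text{if } r=0,\ \lambda_k=0.\end{cases}\tag{5}$$

For $k\in T$, the monotone curve $\Gamma_k$ has, at each point, a nonzero tangent in $\mathbb R^2_+$ and one in $\mathbb R^2_-$. Therefore every Fréchet or limiting normal $(\eta_k,-s_k)$ satisfies

$$\eta_ks_k\ge0\qquad(k\in T).\tag{6}$$

**Lemma 4.1:** *Let $(x,\lambda)\in\Omega(q)$. The vector $(-\xi,-\eta,x^*,0)$ is a Fréchet normal to $\operatorname{Gr}(\Omega)$ at $(v,b,x,\lambda)$ if and only if*

$$x^*\in\hat D^*F(x\,|\,v-G(x,\lambda))(\xi)+J_xG(x,\lambda)^\top\xi+Jg(x)^\top\eta,\tag{7}$$

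$$(\eta_k,-s_k)\in\hat N\big((g_k(x)-b_k,\lambda_k),\Gamma_k\big)\qquad\forall k\in K.\tag{8}$$

*The same holds for limiting normals, with $D^*$ and $N_L$.*

**Proof:** The diffeomorphism $(x,w,r,\lambda)\mapsto(w+G(x,\lambda),\,g(x)-r,\,x,\,\lambda)$ maps $\operatorname{Gr}(F)\times\prod_k\Gamma_k$ onto $\operatorname{Gr}(\Omega)$, up to the order of the coordinates. Its transposed Jacobian sends $(-\xi,-\eta,x^*,0)$ to $(x^*-J_xG^\top\xi-Jg^\top\eta,\,-\xi,\,\eta,\,-s)$. □

**Definition 2:** A *pattern* consists of a set $J\subset C$ and of sets $I_\nu\subset J_\nu:=J\cap C_\nu$. A pair $(\xi,\eta)\in\mathbb R^n\times\mathbb R^K$ *fits* the pattern at $x$ if

$$\eta_k=0\ \ (k\in C\setminus J),\qquad\eta_k\ge0\ \ \Big(k\in J\setminus\bigcup_\nu I_\nu\Big),\qquad s_k^\nu\ge0\ \ (k\in J_\nu),\qquad s_k^\nu=0\ \ (k\in I_\nu).$$

Let $\bar z\in\Omega(0)$ and $A:=\{k\in C:g_k(\bar x)=0\}$. An *adjoint pair at $\bar z$*, for a pattern with $J\subset A$, is a pair that fits this pattern at $\bar x$ and satisfies

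$$k\in C_\nu,\ \bar\lambda_k^\nu>0\ \Longrightarrow\ k\in J\text{ and }s_k^\nu=0,\tag{9}$$

$$\eta_k\in D^*(\partial f_k)(g_k(\bar x)\,|\,\bar\lambda_k)(s_k)\qquad(k\in T),\tag{10}$$

$$0\in D^*F(\bar x\,|-G(\bar x,\bar\lambda))(\xi)+J_xG(\bar x,\bar\lambda)^\top\xi+Jg(\bar x)^\top\eta.\tag{11}$$

**Theorem 4.2:** *The uniform error bound (2) holds at $\bar z\in\Omega(0)$ if and only if every adjoint pair at $\bar z$, for every pattern, is zero.*

**Proof:** Let $k\in C$. Away from the origin, the limiting normals to $\Gamma_k$ are given by (5). At the origin, they are the vectors $(\eta_k,-s_k)$ of one of three types:

* $\eta_k=0$;
* $s_k\ge0$, with $s_k^\nu=0$ for some $\nu$;
* $s_k\ge0$ and $\eta_k\ge0$.

These types correspond to $k\notin J$, to $k\in\bigcup_\nu I_\nu$, and to $k\in J\setminus\bigcup_\nu I_\nu$. When $\bar\lambda_k\ne0$, condition (9) gives the second line of (5), and $k$ can be placed in $I_\nu$ for a player with $\bar\lambda_k^\nu>0$.

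By Lemma 4.1, $(-\xi,-\eta,0,0)$ is therefore a limiting normal to $\operatorname{Gr}(\Omega)$ at $(0,\bar z)$ exactly when $(\xi,\eta)$ is an adjoint pair for some pattern. Theorem 3.1 and Lemma 3.3 complete the proof. □

This theorem contains [1, Theorems 4.3 and 4.4] as regards error bounds. There, $T=\emptyset$, and each $k\in A$ has a chosen player $\nu(k)$ with $\bar\lambda_k^{\nu(k)}>0$. The hypothesis is that (11), with $\eta$ supported on $A$, and the equations $s_k^{\nu(k)}=0$ have only the zero solution. Every adjoint pair solves this system, by (9). (If a player lists a constraint twice, give $\lambda_k$ one entry per copy. Nothing changes in this section.)

The inclusion is strict. Take two scalar players with $\theta^\nu=(x^\nu)^2/2$ and the shared constraint $x^1+x^2\le0$, at $\bar z=0$. No multiplier is positive. Here (11) reads $\xi^1=\xi^2=-\eta$, and only the zero solution fits a pattern.

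## 5. Error bounds and stability for the equilibria

Let $\bar x\in S(0)$. Player $\nu$ satisfies the *Slater condition* if there is $y^\nu$ with $g_k(y^\nu,\bar x^{-\nu})<0$ for all $k\in C_\nu$. Player $\nu$ has *constant rank* if every subfamily of $(\nabla_\nu g_k(x))_{k\in T_\nu\cup(A\cap C_\nu)}$ has constant rank for $x$ near $\bar x$. The latter is automatic when the functions $g_k$ are affine.

**Lemma 5.1:** *Suppose that each player satisfies the Slater condition or has constant rank. Then the points $(q,x)\in\operatorname{Gr}(S)$ near $(0,\bar x)$ admit uniformly bounded multipliers, and $\operatorname{Gr}(S)$ is locally closed at $(0,\bar x)$. If all the functions $g_k$ are affine, $\operatorname{Gr}(S)$ is closed.*

**Proof:** The maps $F$ and $\partial f_k$ are locally bounded. Hence the cost multipliers and the vectors $\sum_{k\in C_\nu}\lambda_k^\nu\nabla_\nu g_k(x)$ are bounded. Only indices in $A$ contribute to these sums.

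Under the Slater condition, convexity gives $\langle\nabla_\nu g_k(\bar x),y^\nu-\bar x^\nu\rangle<0$ for $k\in A\cap C_\nu$. These inequalities hold uniformly near $\bar x$, which bounds $\lambda^\nu$.

Under constant rank, Carathéodory's theorem lets us shrink the support of $(\lambda_k^\nu)_{k\in C_\nu}$ until its gradients are linearly independent at $x$. They are then independent at $\bar x$, hence uniformly independent near $\bar x$. This bounds the new multipliers. For affine $g_k$, the same argument works on every bounded subset of $\operatorname{Gr}(S)$.

The closedness statements follow, because $\operatorname{Gr}(\Omega)$ is closed. □

**Definition 3:** Let a pattern and a vector $\eta$ be given. An *exchange* for player $\nu$ at $x$ is a vector $\delta\in\mathbb R^{T_\nu\cup J_\nu}$ such that

$$\sum_k\delta_k\nabla_\nu g_k(x)=0,\qquad\delta_k\ge0\ \ (k\in J_\nu\setminus I_\nu),\qquad\delta_k\in\mathbb R_+\eta_k\ \ (k\in T_\nu),\tag{12}$$

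and such that $\delta_k\ne0$ for some $k\in T_\nu$ or $\delta_k<0$ for some $k\in I_\nu$.

Adding an exchange to $\lambda^\nu$ does not affect the stationarity condition of the player. For instance, a firm at a kink can raise its marginal cost and lower its price for a resource without changing its output. The next lemma is the key step, and it needs no constraint qualification.

**Lemma 5.2:** *Let $(-\xi,-\eta,x^*)$ be a Fréchet normal to $\operatorname{Gr}(S)$ at $(v,b,x)$. Consider the pattern*
$$J:=\{k\in C:g_k(x)=b_k\},\qquad I_\nu:=\{k\in C_\nu:\lambda_k^\nu>0\ \text{ for all }\lambda\in\Lambda(x,q)\}.$$
*Then:*

1. *(7) and (8) hold for every $\lambda\in\Lambda(x,q)$;*
2. *$(\xi,\eta)$ fits the pattern at $x$;*
3. *no player has an exchange at $x$.*

**Proof:** Write $\Lambda:=\Lambda(x,q)$ and $r_k:=g_k(x)-b_k$.

Since $\operatorname{Gr}(S)$ is a projection of $\operatorname{Gr}(\Omega)$, the vector $(-\xi,-\eta,x^*,0)$ is a Fréchet normal to $\operatorname{Gr}(\Omega)$ at $(q,x,\lambda)$ for every $\lambda\in\Lambda$. Lemma 4.1 gives item 1.

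The set $\Lambda$ is a Cartesian product over the players. Thus, if $k\in J\setminus\bigcup_\nu I_\nu$, some $\lambda\in\Lambda$ has $\lambda_k=0$, and (5) gives $\eta_k\ge0$. The other conditions in item 2 follow from (5) at any $\lambda\in\Lambda$.

For item 3, suppose that $\delta$ is an exchange for player $\nu$, and extend it by zero to $\mathbb R^m$. Take $\lambda\in\Lambda$. The set $\{t\ge0:\lambda+t\delta\in\Lambda\}$ is closed. It is also bounded, because the intervals $\partial f_k(r_k)$ are bounded and the constraint multipliers are nonnegative. Moving to its largest element, we may assume that

$$\lambda\in\Lambda,\qquad\lambda+t\delta\notin\Lambda\quad\forall t>0.$$

We still have $\lambda_k^\nu>0$ on $I_\nu$, by the definition of $I_\nu$. So, for small $t>0$, the vector $\lambda+t\delta$ satisfies the first two conditions in (1). It must violate the third, and hence

$$B:=\{k\in T_\nu:\lambda_k+t\delta_k\notin\partial f_k(r_k)\ \text{ for all }t>0\}\ne\emptyset .$$

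For $k\in T_\nu\setminus B$, we have $\lambda_k+t\delta_k\in\partial f_k(r_k)$ for all small $t$.

Let $k\in B$. Then $\delta_k$ and $\eta_k$ are nonzero and have the same sign. Suppose that they are positive, so that $\lambda_k=\max\partial f_k(r_k)$. If $\lambda_k\in\partial f_k(r)$ for some $r>r_k$, then $(1,0)$ is tangent to $\Gamma_k$ at $(r_k,\lambda_k)$, and (8) gives $\eta_k\le0$, which is false. Thus $\min\partial f_k(r)>\lambda_k$ for all $r>r_k$.

The image of $[r_k,r]$ under $\partial f_k$ is an interval. Consequently, for small $t>0$, there are points $r_k(t)>r_k$ with

$$\lambda_k+t\delta_k\in\partial f_k(r_k(t)),\qquad r_k(t)\to r_k\ \text{ as }t\downarrow0 .$$

If $\delta_k$ and $\eta_k$ are negative, the same holds with $r_k(t)<r_k$.

Put $b_k(t):=g_k(x)-r_k(t)$ for $k\in B$, and $b_k(t):=b_k$ otherwise. Then $(x,\lambda+t\delta)\in\Omega(v,b(t))$, so $x\in S(v,b(t))$. Moreover $b(t)\to b$, $b(t)\ne b$, and

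$$\langle-\eta,b(t)-b\rangle=\sum_{k\in B}|\eta_k|\,|r_k(t)-r_k|\ge\Big(\min_{k\in B}|\eta_k|\Big)\|b(t)-b\| .$$

This contradicts the definition of a Fréchet normal. □

We can now state the main result.

**Theorem 5.3:** *Let $\bar x\in S(0)$, and let each player satisfy the Slater condition or have constant rank. Suppose that, for every $\bar\lambda\in\Lambda(\bar x,0)$ and every pattern, each nonzero adjoint pair at $(\bar x,\bar\lambda)$ admits an exchange at $\bar x$ for at least one player of constant rank.*

*Then $S$ has the Aubin property at $(0,\bar x)$, and the uniform error bound (3) holds.*

**Proof:** Suppose that the Aubin property fails. By Lemma 5.1 and Theorem 3.1, there are points $(q_j,x_j)\to(0,\bar x)$ of $\operatorname{Gr}(S)$ and Fréchet normals at these points with

$$(-\xi_j,-\eta_j,x_j^*)\to(-\xi,-\eta,0)\ne0 .$$

Along a subsequence, the pattern of Lemma 5.2 is constant and has $J\subset A$. By Lemma 5.1, we may also choose $\lambda_j\in\Lambda(x_j,q_j)$ converging to some $\bar\lambda\in\Lambda(\bar x,0)$.

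Passing to the limit in items 1 and 2 of Lemma 5.2 shows that $(\xi,\eta)$ fits the pattern at $\bar x$ and satisfies (10) and (11). If $k\in C_\nu$ and $\bar\lambda_k^\nu>0$, then $(\lambda_j)_k^\nu>0$ for large $j$, so (5) gives (9). Thus $(\xi,\eta)$ is a nonzero adjoint pair.

By hypothesis, a player $\nu$ of constant rank has an exchange $\delta$ at $\bar x$. Consider the matrix whose columns are $\nabla_\nu g_k(x)$, for $k$ in the support of $\delta$. Its rank is constant near $\bar x$, so the orthogonal projector onto its kernel is continuous in $x$. Let $\delta_j$ be the projection of $\delta$ at $x=x_j$, extended by zero.

For large $j$, the vectors $\delta_j$ and $\delta$ have the same support and the same signs. If $k\in T_\nu$ is in this support, then $\eta_k\ne0$, so $(\eta_j)_k$ has the sign of $\delta_k$. Hence $\delta_j$ is an exchange at $x_j$ for $\eta_j$, contrary to item 3 of Lemma 5.2.

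The bound (3) now follows from Lemma 3.3. □

The hypothesis is satisfied in the situation of [1, Propositions 5.4 and 5.5]. There, the Slater condition holds and no multiplier has a nonzero adjoint pair. Example 7.2 will show that Theorem 5.3 also applies when the KKT error bound fails.

We next allow a parameter $u$ in a metric space $(U,d)$. It may move the kinks of the costs and destroy the sharing of the constraints. In the game $\mathcal G(u)$, player $\nu$ minimizes

$$\theta^\nu(x)+h^\nu(x,u)+\sum_{k\in T_\nu}f_k(g^\nu_k(x,u))\quad\text{subject to}\quad g_k^\nu(x,u)\le0\ \ (k\in C_\nu).$$

We assume that $h^\nu$ and $g_k^\nu$ are $C^1$ in $x$, and that $\theta^\nu+h^\nu$ and $g_k^\nu$ have the convexity properties of Section 2. We also assume that $h^\nu(\cdot,\bar u)=0$ and $g_k^\nu(\cdot,\bar u)=g_k$.

**Corollary 5.4:** *Under the hypotheses of Theorem 5.3, suppose that every player satisfies the Slater condition. Suppose also that, for $(x,u)$ near $(\bar x,\bar u)$ and all $\nu$ and $k\in K_\nu$,*

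$$\|\nabla_\nu h^\nu(x,u)\|+|g_k^\nu(x,u)-g_k(x)|+\|\nabla_\nu g_k^\nu(x,u)-\nabla_\nu g_k(x)\|\le\ell\,d(u,\bar u).$$

*Then the equilibrium map of $\mathcal G(u)$ is calm at $(\bar u,\bar x)$.*

**Proof:** Let $x$ be an equilibrium of $\mathcal G(u)$, with $(u,x)$ near $(\bar u,\bar x)$. Its active constraints lie in $A$, and the strict inequalities in the proof of Lemma 5.1 persist uniformly. Hence $x$ has a multiplier $\lambda$, bounded independently of $(u,x)$. Comparing the KKT system of $\mathcal G(u)$ with (1) gives $\rho_0(x,\lambda)\le c\,d(u,\bar u)$ for a constant $c$. Apply (3) with $q=0$. □

## 6. Games that are stable for all convex costs

This section shows that the exchange condition is exact when the costs range over all convex functions. Suppose first that

$$F(x)=Mx,\qquad g_k(x)=\langle a_k,x\rangle\quad(k\in K).\tag{13}$$

Thus the functions $\theta^\nu$ are quadratic, and constant terms are absorbed in $q$. The matrix $M$ need not be symmetric or monotone, and no Slater condition is assumed.

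Let $\mathcal N$ be the set of pairs $(\xi,\eta)$ that satisfy (6) and fit some pattern for which no player has an exchange. This set depends neither on $M$ nor on the costs.

For a given pattern, the existence of an exchange depends only on the signs of $(\eta_k)_{k\in T}$. Replacing some of these signs by zero cannot create an exchange. Therefore $\mathcal N$ is a finite union of closed polyhedral cones. Define

$$\kappa^*:=\sup_{(\xi,\eta)\in\mathcal N\setminus\{0\}}\frac{\|(\xi,\eta)\|}{\big\|M^\top\xi+\sum_{k\in K}\eta_ka_k\big\|}\in(0,+\infty].$$

**Theorem 6.1:** *Under (13), the following statements are equivalent.*

1. *If $(\xi,\eta)\in\mathcal N$ and $M^\top\xi+\sum_k\eta_ka_k=0$, then $(\xi,\eta)=0$.*
2. *There is $\kappa$ such that, for all convex costs, $S(q)\ne\emptyset$ for every $q$, and*
$$\operatorname{dist}(x,S(q'))\le\kappa\|q-q'\|\qquad\forall q,q',\ \forall x\in S(q).$$
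3. *There is $L$ such that, for all convex costs,*
$$\operatorname{dist}(x,S(q))\le L\rho_q(x,\lambda)\qquad\forall x,\lambda,q.$$
4. *For all convex piecewise linear costs and all $(q,x)\in\operatorname{Gr}(S)$, we have $\operatorname{dist}(x,S(q'))\to0$ as $q'\to q$.*

*When they hold, the smallest constant in item 2 is $\kappa^*$.*

**Proof:** By compactness, item 1 is equivalent to $\kappa^*<\infty$. Assume that it holds. By Lemma 5.2 and (6), every Fréchet normal $(-\xi,-\eta,x^*)$ to $\operatorname{Gr}(S)$ satisfies

$$(\xi,\eta)\in\mathcal N,\qquad x^*=M^\top\xi+\sum_k\eta_ka_k .$$

Hence $\|(\xi,\eta)\|\le\kappa^*\|x^*\|$. The graph of $S$ is closed by Lemma 5.1. It is nonempty, since $x=0$ solves (1) for $b=0$ and a suitable $v$. Lemma 3.2 gives item 2 with $\kappa=\kappa^*$.

Item 2 implies item 3 by Lemma 2.1, whose constant is now global. Item 3 implies item 4 because $\rho_q$ is Lipschitz in $q$. The implication from item 4 to item 1, and the optimality of $\kappa^*$, are proved in Appendix 1. □

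Item 1 can be checked by solving finitely many linear feasibility problems. The same test decides local stability when the interaction is nonlinear.

**Corollary 6.2:** *Let the functions $\theta^\nu$ be $C^2$, let the functions $g_k$ be affine with gradients $a_k$, and let $\bar x$ be feasible for $b=0$. Put $M:=JF(\bar x)$, and define $\mathcal N$ using only the patterns with $J\subset A$. Then item 1 of Theorem 6.1 holds if and only if, for all convex costs and every $v$ with $\bar x\in S(v,0)$, the map $S$ has the Aubin property at $((v,0),\bar x)$.*

**Proof:** Assume item 1, and absorb $v$ in the functions $\theta^\nu$. All players have constant rank. An adjoint pair without an exchange lies in $\mathcal N$ by (6), so it vanishes by (11). Theorem 5.3 applies. The converse is proved in Appendix 1. □

## 7. An example: Cournot oligopolies with a shared resource

Consider $p\ge2$ firms with scalar outputs $x_\nu$ and total output $X:=\sum_\nu x_\nu$. Firm $\nu$ solves

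$$\min_{x_\nu}\ f_\nu(x_\nu)-x_\nu(\alpha-\beta X)\quad\text{subject to}\quad0\le x_\nu\le H_\nu,\quad\sum_i\mu_ix_i\le R,$$

where $\beta,H_\nu,\mu_\nu,R>0$ and $f_\nu$ is convex. We treat $f_\nu$ as a cost term and put $\mu_*:=\min_\nu\mu_\nu$.

The model of [1, Theorem 6.4] has $p=2$ and $\mu_1=\mu_2$. Calmness of Cournot games with nonsmooth costs is also studied in [6,7]. The result below gives the Aubin property for arbitrary convex costs, together with the exact range of coefficients for which it holds.

**Theorem 7.1:**

1. *Suppose that $\sum_\nu\mu_\nu<(p+1)\mu_*$. Then, for all convex costs and at every equilibrium $\bar x$, the map $S$ has the Aubin property and (3) holds.*
2. *Suppose that $\sum_\nu\mu_\nu\ge(p+1)\mu_*$ and $R<\sum_\nu\mu_\nu H_\nu$. Then there are convex $C^1$ costs and an equilibrium at which $S$ is not calm, even with $b=0$ fixed.*

**Proof:** *Item 1.* All firms have constant rank. Let $(\xi,\eta)$ be an adjoint pair for which no firm has an exchange. We show that it is zero.

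Give the shared constraint the index $0$. Let $\eta_\nu^{c},\eta_\nu^{u},\eta_\nu^{l}$ be the entries of $\eta$ for the cost, the upper bound and the lower bound of firm $\nu$. Equation (11) reads

$$\beta\xi_\nu+\beta\sigma+t_\nu+\mu_\nu\eta_0=0,\qquad\sigma:=\sum_i\xi_i,\qquad t_\nu:=\eta_\nu^c+\eta_\nu^u+(-\eta_\nu^l).\tag{14}$$

By (6) and Definition 2, each of the three summands of $t_\nu$ has a nonnegative product with $\xi_\nu$.

Suppose that $0\in J$, and take a nonzero summand $e$ of $t_\nu$. Let $\delta$ agree with $\eta$ at the corresponding index, let $\delta_0:=-e/\mu_\nu$, and let the other entries vanish. This vector is an exchange if $e<0$ and $e$ comes from the cost or the upper bound. It is also an exchange if $e>0$ and $0\in I_\nu$. Since there is no exchange, we obtain two facts when $0\in J$:

* (a) $t_\nu\ge0$, unless the lower bound of firm $\nu$ belongs to $J$;
* (b) $t_\nu\le0$ if $0\in I_\nu$.

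*Case $\eta_0<0$.* Then $0\in I_\pi$ for some firm $\pi$, so $\xi\ge0$ and $\xi_\pi=0$. By (14) and (b), $\beta\sigma\ge\mu_*|\eta_0|$. If $\xi_\nu>0$, the lower bound of firm $\nu$ is not in $J$, so (14) and (a) give

$$\beta\xi_\nu\le(\mu_\nu-\mu_*)|\eta_0| .$$

This inequality is trivial if $\xi_\nu=0$. Summing over $\nu$ yields $\mu_*\le\sum_\nu(\mu_\nu-\mu_*)$, contrary to the hypothesis.

*Case $\eta_0\ge0$.* Then $\eta_0\xi_\nu\ge0$ for all $\nu$. Multiplying (14) by $\xi_\nu$ and summing gives $\|\xi\|^2+\sigma^2\le0$, so $\xi=0$.

If $\eta_0>0$, the shared constraint is active, so some $\bar x_\nu$ is positive. For this firm, $t_\nu=-\mu_\nu\eta_0<0$ contradicts (a). Hence $\eta_0=0$ and all $t_\nu$ vanish.

If $\eta_\nu^c\ne0$, the restriction of $\eta$ to $T_\nu\cup J_\nu$ is an exchange. Thus $\eta_\nu^c=0$. At most one bound of each firm is active, so $\eta_\nu^u=\eta_\nu^l=0$ as well. Theorem 5.3 applies.

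*Item 2.* After rescaling, $\beta=\mu_*=1$. Choose $\bar x$ with $0<\bar x_\nu<H_\nu$ and $\langle\mu,\bar x\rangle=R$. Put

$$y:=x-\bar x,\qquad Y:=\sum_\nu y_\nu,\qquad N:=\{\nu:\mu_\nu>1\},\qquad D:=\sum_\nu(\mu_\nu-1)\ge1 .$$

For $\nu\in N$, take $f_\nu'=(D-1)y_\nu+(y_\nu)_+^2+\text{const}$. For $\nu\notin N$, take $f_\nu'$ constant. Choose the constants so that the marginal losses are

$$m_\nu=Dy_\nu+Y+(y_\nu)_+^2\quad(\nu\in N),\qquad m_\nu=y_\nu+Y-1\quad(\nu\notin N).$$

For small $y$ and $v$, we have $x\in S(v,0)$ if and only if $\langle\mu,y\rangle=0$ and $m_\nu\le v_\nu$ for all $\nu\in N$. Moreover,

$$\sum_{\nu\in N}(\mu_\nu-1)m_\nu=D\langle\mu,y\rangle+\sum_{\nu\in N}(\mu_\nu-1)(y_\nu)_+^2 .$$

Hence every point of $S(0)$ near $\bar x$ has $y_\nu\le0$ for all $\nu\in N$.

Now take $y_\nu=t>0$ for $\nu\in N$, take $y_\pi=-t\sum_{\nu\in N}\mu_\nu$ for one firm $\pi\notin N$, and let the other entries vanish. Then $\langle\mu,y\rangle=0$, $Y=-Dt$, and $m_\nu=t^2$ on $N$. For small $t$, this point belongs to $S(v,0)$ with $\|v\|=O(t^2)$, while its distance to $S(0)$ is at least $t$. □

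Item 1 allows all the firms to sit at kinks, the bounds to be active, and the multipliers to vanish. The next example shows that it cannot be deduced from a KKT error bound.

**Example 7.2:** Take $p=2$, $\beta=\mu_1=\mu_2=1$, and $\bar x$ as in the proof of item 2. Let $f_\nu$ equal $\frac23|y_\nu|^{3/2}$ plus a linear term, chosen so that the marginal losses are

$$m_\nu=\operatorname{sign}(y_\nu)\sqrt{|y_\nu|}+y_\nu+Y-1 .$$

Consider the KKT map $\Phi$ of [1], in which the costs are merged into the payoffs. Let $\lambda^1,\lambda^2$ be the multipliers of the shared constraint, and set the other multipliers to zero. At $\bar x$, we have $\bar\lambda^1=\bar\lambda^2=1$, so strict complementarity holds. All nearby solutions satisfy $y_2=-y_1$, and hence $\lambda^1+\lambda^2=2$.

The point $y=(t,t)$, $\lambda^1=\lambda^2=1-\sqrt t-3t$ has residual $2\sqrt2\,t$. For small $t>0$, its distance to the solutions is at least $\sqrt{2t}$. Thus $\Phi$ is not metrically subregular. Nevertheless, Theorem 7.1 gives the bound (3) and the Aubin property of $S$.

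## 8. Conclusion

We have removed strict complementarity from the error bound of [1], and we have given a weaker condition under which the equilibria are stable although the multipliers may not be. For affine constraints and smooth interaction, this condition characterizes stability for all convex costs of affine forms.

Some limits remain. Theorem 4.2 characterizes the uniform bound (2). The bound at $q=0$ alone can hold more generally, for instance under the criteria of [8]. For one fixed family of costs, Theorem 5.3 is only a sufficient condition, and its conclusion concerns the strategies only. It would be interesting to extend the notion of exchange to nonsmooth costs that are shared by several players.

## Appendix 1.

We keep the notation of Section 6. Under (13), $G$ does not depend on $x$, and we write $G(\lambda)$. The block of $a_k$ that belongs to player $\nu$ is denoted by $a_k^\nu$.

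**End of the proof of Theorem 6.1:** Consider the following statement about a constant $\kappa$:

$$\text{for all convex piecewise linear costs, (4) holds for all }(q,x)\in\operatorname{Gr}(S)\text{ and all }q'.\tag{A1}$$

We show that item 4 implies (A1) for some $\kappa$, and that (A1) implies $\kappa^*\le\kappa$. This proves both remaining claims.

*Step 1: item 4 implies (A1).* For piecewise linear costs, each $\Gamma_k$ is a finite union of boxes, that is, of products of closed intervals. Hence $S$ is a finite union of maps

$$S_Q(q):=\big\{x:\ \exists\lambda,\ v=Mx+G(\lambda),\ \big((\langle a_k,x\rangle-b_k)_k,\lambda\big)\in Q\big\},$$

where $Q$ is a box. The graph of each $S_Q$ is a closed polyhedron.

Hoffman's theorem [23] states that, for each matrix $W$, there is $h$ such that $\operatorname{dist}(z,\{z':Wz'\le e\})\le h\|(Wz-e)_+\|$ whenever this set is nonempty. In the linear system in $(x,\lambda)$ that defines $S_Q(q)$, the parameter and the endpoints of $Q$ enter only the right-hand side. Only finitely many matrices can therefore occur, whatever the costs. So there is $\kappa$, independent of $Q$ and of the costs, such that

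$$x\in S_Q(q),\quad S_Q(q')\ne\emptyset\quad\Longrightarrow\quad\operatorname{dist}(x,S_Q(q'))\le\kappa\|q-q'\| .$$

Let $x\in S(q)$. A small neighbourhood of $(q,x)$ meets only those graphs $\operatorname{Gr}(S_Q)$ that contain $(q,x)$. By item 4, for each $q'$ near $q$, one of these maps has $S_Q(q')\ne\emptyset$. Thus (4) holds for $q'$ near $q$.

Let $(q^*,x^*)$ be a Fréchet normal to $\operatorname{Gr}(S)$ at $(q,x)$. Taking $q'=q+tq^*$ with $t\downarrow0$ gives

$$t\|q^*\|^2-\kappa t\|q^*\|\,\|x^*\|\le o(t),$$

so $\|q^*\|\le\kappa\|x^*\|$. Lemma 3.2 now gives (A1).

*Step 2: (A1) implies $\kappa^*\le\kappa$.* Let $(\xi,\eta)\in\mathcal N\setminus\{0\}$, and fix a pattern as in the definition of $\mathcal N$. For each player, (12) has no solution that is nonzero on $T_\nu$. By Motzkin's theorem of the alternative, there is $\zeta\in\mathbb R^n$ with

$$s_k^\nu(\zeta)\ge0\ \ (k\in J_\nu),\qquad s_k^\nu(\zeta)=0\ \ (k\in I_\nu),\qquad\eta_ks_k(\zeta)>0\ \ (k\in T,\ \eta_k\ne0).$$

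Fix $t>0$ and put $\xi_t:=\xi+t\zeta$. Then $(\xi_t,\eta)$ fits the pattern. By (6), there are numbers $D_k\ge0$ with $\eta_k=D_ks_k(\xi_t)$ for all $k\in T$. We consider the quadratic costs $f_k(r):=D_kr^2/2$.

Let $\lambda_k^\nu:=1$ for $k\in I_\nu$, and let the other entries of $\lambda$ vanish. Put $v:=G(\lambda)$, put $b_k:=0$ on $T\cup J$, and put $b_k:=1$ on $C\setminus J$. Then $(0,\lambda)\in\Omega(v,b)$. For $\tau>0$, set

$$q'=(v',b'):=(v-\tau\xi_t,\ b-\tau\eta).$$

We claim that there is $(x',\lambda')\in\Omega(q')$ with

$$\|x'\|\le\kappa\tau\|(\xi_t,\eta)\| .\tag{A2}$$

Let $f_k^j$ be the maximum of the tangents to $f_k$ at the points $i/j$, for integers $|i|\le j^2$. Since $0\in\partial f_k^j(0)$, the point $(0,\lambda)$ solves (1) at $(v,b)$ for these costs too. By (A1), they have a solution at $q'$ satisfying (A2). The functions $f^j_k$ converge locally uniformly to $f_k$, so the cost multipliers are bounded. By Carathéodory's theorem, the constraint multipliers can be chosen bounded as well. Any cluster point of these solutions proves the claim.

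Put $r_k':=\langle a_k,x'\rangle-b_k'$, and let $\tau$ be small. The constraints outside $J$ are then inactive. Moreover, $\lambda'_k=D_kr'_k=O(\tau)$ for $k\in T$. Hence

$$\sum_{l\in J_\nu}\lambda_l'^{\,\nu}a_l^\nu\ \to\ v^\nu=\sum_{l\in I_\nu}a_l^\nu\qquad\text{as }\tau\downarrow0 .$$

Let $k\in I_\nu$. The vector $v^\nu$ does not belong to the closed convex cone generated by $\{a_l^\nu:l\in J_\nu\setminus\{k\}\}$. Otherwise, the difference of its two representations would be an exchange with $\delta_k=-1$. Therefore $\lambda_k'^{\,\nu}>0$ and $r_k'=0$ for small $\tau$. By Definition 2, it follows that $\eta_kr_k'\le0$ for every $k\in C$.

We now take the inner product of $v-\tau\xi_t=Mx'+G(\lambda')$ with $\xi_t$. Since $\langle v,\xi_t\rangle=0$ and $\langle\eta,b\rangle=0$,

$$\begin{aligned}-\tau\|\xi_t\|^2&=\langle M^\top\xi_t,x'\rangle+\sum_{k\in T}\eta_kr_k'+\sum_{\nu,\,k\in J_\nu}\lambda_k'^{\,\nu}s_k^\nu(\xi_t)\\&\ge\langle M^\top\xi_t,x'\rangle+\sum_{k\in K}\eta_kr'_k\\&=\Big\langle M^\top\xi_t+\sum_{k\in K}\eta_ka_k,\ x'\Big\rangle+\tau\|\eta\|^2 .\end{aligned}$$

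Together with (A2), this gives $\|(\xi_t,\eta)\|\le\kappa\|M^\top\xi_t+\sum_k\eta_ka_k\|$. Letting $t\downarrow0$ proves that $\kappa^*\le\kappa$. □

**End of the proof of Corollary 6.2:** Suppose that item 1 fails. We may assume that $\bar x=0$, delete the constraints outside $A$, and absorb the constants $g_k(0)$, $k\in T$, in the costs. Let $S_0$ be the solution map obtained by replacing $F(x)$ with $Mx$.

By Theorem 6.1, there are piecewise linear costs and a point $(v,b,x)\in\operatorname{Gr}(S_0)$ at which the Aubin property fails. Translating $x$ to the origin only translates $v$ and $b$. After also shifting the arguments of the costs, we may therefore assume that $x=0$, that $b_k=0$ on $T$, and that $b_k\ge0$ on $A$.

The constraints with $b_k>0$ are inactive. So, for $0<t\le1$, the graph of $S_0$ near $(v,tb,0)$ is a translate of its graph near $(v,b,0)$. The Aubin property thus fails at all these points. The graph is closed and the Aubin property is an open condition on it, so the property also fails at $(v,0,0)$.

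Finally, the diffeomorphism $(v',b',x')\mapsto(v'+F(x')-Mx',\,b',\,x')$ maps $\operatorname{Gr}(S_0)$ onto $\operatorname{Gr}(S)$, and its Jacobian is the identity when $x'=0$. The limiting normal cones at the corresponding points therefore coincide. By Theorem 3.1, $S$ does not have the Aubin property at $((v+F(0),0),\bar x)$. □
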